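# Robustly Learnable Classes and the Limits of Regularized Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing instance-targeted poisoning may be asked only to predict correctly, or also to certify its prediction. Blum and Saless (2024) formalize the second task through *regularized robustly reliable learners*, whose certificates apply whenever the target is simple under a chosen complexity measure. For functions on the line with $c$ alternations, they certify all but an $\epsilon$ fraction of test points against $b$ poisoned examples using $\tilde O(c(b+1)/\epsilon)$ samples. This matches the usual cost of robust prediction, and suggests that a well-chosen measure might always provide certificates for free.

We show that this is false, and determine how large the gap can be. We construct a class of VC dimension 3 that is learnable from $O((b+1)/\epsilon)$ samples under every distribution, even against $b$ mislabeled and arbitrarily many correctly labeled insertions. Yet for every test-data-dependent measure and every sample size, the certified mass can be made arbitrarily small. Two copies of the class also defeat measures that use the training set in the manner of Global Margin. When the measure may be designed for the distribution, the gap shrinks to a factor $\tilde\Theta(d)$ for VC dimension $d$ and constant $b$. In that setting the worst-case sample complexity of the best test-data-dependent measure is $\Theta(d(d+b))$ for fixed small $\epsilon$.

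## 1 Introduction

A prediction made from untrusted data is more useful when it comes with a reason to believe it. The robustly reliable learners of Balcan et al. (2022) supply such a reason: every classifier in the class that fits the data, up to the poisoning budget, agrees with the prediction. For flexible classes this unanimity is rare.

Blum and Saless (2024) weaken the requirement by ranking classifiers with a *complexity measure*. Their learner reports how complex a classifier would have to be in order to fit the data and disagree. The designer has considerable freedom, since the measure may depend on the test point and on the training set. They analyze sample complexity for one measure, the number of alternations on the line. Under a condition on the mass around each alternation, $\tilde O(c(b+1)/\epsilon)$ samples suffice.

In this work, we ask how far that guarantee extends when the measure is chosen as well as possible. One obstacle is clear: a prediction that an adversary can change cannot be certified. We show that there is a second obstacle, which remains even when poisoning does no harm to prediction.

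### 1.1 Main contributions

We have three main results.

1. **An unbounded gap.** A class of VC dimension 3 has a learner that can be attacked on at most a $3(b+1)/(m+1)$ fraction of test points, given $m$ samples from any distribution. Nevertheless, every test-data-dependent measure has worst-case uncertified rate 1 at every sample size (Theorems 4.1 and 4.2).

2. **Dependence on the training set does not close it.** On two copies of this class, any maximum or sum of a test-data-dependent measure and a training-data-dependent measure has worst-case uncertified rate at least $1/16$ at every sample size (Theorem 4.3). All five measures studied by Blum and Saless have this form.

3. **The gap for a known distribution.** For every distribution and every class of VC dimension $d$, some test-data-dependent measure certifies with $O(d(d+b)\log(1/\epsilon)/\epsilon)$ samples (Theorem 3.2). There are classes on which every such measure needs $\Omega(d(d+b)/\epsilon)$ samples, although robust prediction needs only $O(d(b+1)/\epsilon)$ (Theorem 4.4). For constant $b$, this ratio is the largest possible up to logarithms (Theorem 3.1).

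The lower bounds share one mechanism. At a given test point, a robust learner only needs a winner for each *pair* of classifiers that the adversary can confuse. A complexity measure must put all the classifiers in a single *order*. In our examples the required winners form a cycle of length four.

### 1.2 Context and Related Work

**Reliable learning and targeted poisoning.** Prediction on agreement regions goes back to Rivest and Sloan (1988) and El-Yaniv and Wiener (2010). For prediction without certificates, Hanneke et al. (2022) show that the optimal error under $b$ targeted corruptions is of order $bd/m$. Blum et al. (2021) study unlimited clean-label attacks and show that halfspaces are not robustly learnable. By Remark 1 below, their result also rules out distribution-free certification of halfspaces with test-data-dependent measures. It is the closest earlier lower bound that we know. Bounds inherited in this way cannot separate certification from prediction.

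**Local regularization.** A test-data-dependent measure is a local regularizer in the sense of Asilis et al. (2024). Jafar et al. (2025) and Hou (2026) show that local regularizers fail to learn certain multiclass problems. The idea of forcing cyclic preferences at a test point appears in the former work. Those failures have no counterpart for binary VC classes, where any consistent learner generalizes. Our classes are binary, and what fails is the certificate.

**Knowledge of the distribution.** Knowing the distribution also helps in sequential prediction with adversarial injections (Goel et al., 2023; Edelman and Goel, 2026). In that model, Blanchard et al. (2026) reduced a quadratic dependence on $d$ to a linear one. Theorem 4.4 shows that no such reduction is possible here.

## 2 Formal Setup

Let $\mathcal H$ be a class of measurable functions from $\mathcal X$ to $\{+,-\}$. We take classes to be countable to avoid measurability issues. The clean sample $S$ consists of $m$ independent draws from a distribution $D$, labeled by a target $f\in\mathcal H$. Samples are counted with multiplicity. We write $\rho(f,h)=\Pr_{x\sim D}[f(x)\ne h(x)]$.

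**Complexity measures.** Blum and Saless distinguish four types of measure: data independent, $C(h)$; test-data-dependent, $C(h,x)$; training-data-dependent, $C(h,S)$; and dependent on both, $C(h,S,x)$. We regard the first as a special case of the second, and allow the value $+\infty$.

Given a possibly poisoned sample $S'$, a point $x$ and a budget $b$, their learner outputs $(y,c_{\rm low},c_{\rm high})$. Among classifiers with at most $b$ mistakes on $S'$, one of complexity $c_{\rm low}$ must label $x$ by $y$, and none of complexity below $c_{\rm high}$ may label it otherwise. The certificate therefore applies when the target has complexity below $c_{\rm high}$.

**Definition 2.1 (Certified point).** A *rival* at $x$ is a classifier $h\in\mathcal H$ with $h(x)\ne f(x)$ and at most $b$ mistakes on $S$. The point $x$ is *certified at level $c$* if $C(f,x)\le c$ and every rival has $C(h,x)>c$. It is *certified* if this holds for some $c$. The *uncertified rate* is the probability, over $S$ and an independent $x\sim D$, that $x$ is not certified.

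For measures that depend on the training set, we use this definition only with $b=0$, replacing $C(\cdot,x)$ by $C(\cdot,S,x)$. A larger budget can only lower the best possible $c_{\rm high}$.

**Definition 2.2 (Attackable point).** A point $x$ is *attackable* for a learner $A$ if $A(S',x)\ne f(x)$ for some finite $S'\supseteq S$ with at most $b$ mislabeled examples. The *attackable rate* is the probability of this event over $S$ and $x\sim D$.

This adversary may add any number of correctly labeled examples. The case $b=0$ is the model of Blum et al. (2021).

**Remark 1.** Suppose $x$ is not certified. Then on the input $S'=S$, every regularized robustly reliable learner has $c_{\rm high}\le C(f,x)$, since either $f$ or a rival no more complex than $f$ contradicts its prediction.

Conversely, suppose a test-data-dependent measure certifies $x$ at level $c$, and let $S'$ be as in Definition 2.2. The target makes at most $b$ mistakes on $S'$, and every classifier that does so and disagrees at $x$ is a rival. So a learner that follows the measure is not attackable at $x$. When minima are attained, as they are for the measures we construct, the generic learner of Blum and Saless outputs $f(x)$ with $c_{\rm low}\le c<c_{\rm high}$.

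**Remark 2.** Lower bounds for the fourth type need some restriction. Otherwise one could take any learner $A$ and set $C(h,S,x)=\mathbf 1[h(x)\ne A(S,x)]$. For $b=0$, the resulting certificate says only that $A$ is right if it is right.

## 3 General Results

We first establish what a measure can achieve when it is designed for a known distribution. The idea is to call $h$ simple at $x$ if a fixed learner, trained on data labeled by $h$, would probably recover $h(x)$.

**Theorem 3.1.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Suppose that under $D$, some learner has expected error at most $\epsilon/8$ on every target from $k\ge1$ clean samples. Then some test-data-dependent measure has uncertified rate at most $\epsilon$ on every target whenever*
$$m\ge 28k\big(b+2+d\ln(56ek)+\ln(1/\epsilon)\big).$$

*Proof.* Let $\eta(h,x)$ be the probability that the learner errs at $x$ when the target is $h$. Set $C(h,x)=\mathbf 1[\eta(h,x)>1/4]$. By Markov's inequality, $C(f,x)=0$ outside a set of mass $\epsilon/2$.

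Suppose $C(f,x)=C(h,x)=0$ and $f(x)\ne h(x)$. Label the same $k$ random points by $f$ and by $h$. The two samples coincide with probability at least $1-k\rho(f,h)$, and in that case the learner errs at $x$ for one of the two targets. Hence $1-k\rho(f,h)\le1/2$, so $\rho(f,h)\ge 1/(2k)$.

By the VC bound of Lemma A.1 with $B=\mathcal X$, the probability that any classifier this far from $f$ makes at most $b$ mistakes is at most
$$2^{b+1}e^d(1+2m/d)^de^{-m/(14k)}.$$
Since $d\ln(1+2m/d)\le d\ln(56k)+m/(28k)$, this is at most $\epsilon/2$. ∎

Thus, for a known distribution and constant $b$, certification costs at most a factor $\tilde O(d)$ more than prediction. The next theorem removes the logarithm in $d$ from the resulting worst-case bound. It also covers highly flexible classes, such as polynomial threshold functions with rational coefficients and unbounded degree.

**Theorem 3.2.** *Let $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ be nonempty classes with $\mathrm{VCdim}(\mathcal H_d)\le d$. For every $D$ and $\epsilon\in(0,1/2]$, there is a test-data-dependent measure on $\bigcup_d\mathcal H_d$ with the following property. For all $d$, $b$ and $f\in\mathcal H_d$, a random test point is certified at level $d$ with probability at least $1-\epsilon$, provided*
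$$m\ge K\,\frac{d(d+b)}{\epsilon}\log\frac1\epsilon,$$
*where $K$ is an absolute constant.*

*Proof sketch.* Define simplicity as above, but train the reference learner on noisy labels. This makes the likelihood ratio between any two targets finite.

Suppose a simple rival at $x$ often survives the sample, and average the noisy-data distributions of these rivals. The second moment of the resulting likelihood ratio depends only on how much the error sets of two independent rivals *overlap*. That overlap is of order $(d+b)/m$, with no logarithm. So the reference learner cannot distinguish this mixture from $f$, although it must give them opposite labels at $x$. Appendix A contains the full proof. ∎

## 4 Robustly Learnable Classes that Resist Certification

### 4.1 The Sudoku Class

**Definition (Sudoku class).** The *board* is $\mathbb N^4$. A cell $x=(x_1,x_2,x_3,x_4)$ lies in *row* $(x_1,x_2)$, *column* $(x_3,x_4)$ and *box* $(x_1,x_3)$. A *line* is a row or a column. The class $\mathcal H_{\rm Sud}$ consists of the classifiers whose positive set is either a line, or a line with the cells of one box removed.

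Restricting each coordinate to three values gives the usual Sudoku board. Two distinct lines share at most one cell.

**Theorem 4.1.** *The class $\mathcal H_{\rm Sud}$ has VC dimension 3. For every $b$, it has a learner whose attackable rate is at most $3(b+1)/(m+1)$ for every target and every distribution.*

*Proof.* Three cells of a row in distinct boxes are shattered: use the row, the row minus a box, the three columns, and a different row.

A shattered set of four cells would lie on one line $\ell$. The positive sets $\{1,2\}$ and $\{1,3\}$ would both have to come from removing a box from $\ell$. Their complements overlap without being equal, which is impossible.

For the learner, call a line *confirmed* if, for every cell $z$, more than $b$ positive examples of $S'$ lie on the line and outside $z$. Predict $+$ at $x$ exactly when one of the following holds:

- $x$ occurs more than $b$ times with label $+$;
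- $x$ lies on a confirmed line $\ell$, and $\ell\cap\mathrm{box}(x)$ contains at most $b$ negative examples.

Let $\ell^*$ be the target's line. Any other line contains at most one positive cell, so it is never confirmed.

Now fix $m+1$ clean examples. We count those that are attackable when the other $m$ form $S$.

A negative example is attackable only if it lies in the removed part of $\ell^*$ and that part contains at most $b$ of the other examples. There are at most $b+1$ such examples.

For a positive example $x$, the set $\ell^*\cap\mathrm{box}(x)$ has no negative cell, so it contains at most $b$ negative examples of $S'$. Hence $x$ is attackable only if its cell holds at most $b$ of the other examples, and some cell $z$ holds all but at most $b$ of the other positive examples. If any positive example is attackable, fix such a $z$. At most $b+1$ positive examples lie outside $z$, and at most $b+1$ attackable ones lie in $z$.

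The total is at most $3(b+1)$, and the bound follows by exchangeability. ∎

We now describe the cycle. For a cell $x$ and $j\in\mathbb Z_4$, define a classifier $g^x_j$ and a coordinate $\pi(j)$ as follows.

| $j$ | Positive set of $g_j^x$ | $g_j^x(x)$ | $\pi(j)$ |
|---|---|---|---|
| 0 | $\mathrm{row}(x)$ | $+$ | 3 |
| 1 | $\mathrm{row}(x)\setminus\mathrm{box}(x)$ | $-$ | 4 |
| 2 | $\mathrm{column}(x)$ | $+$ | 1 |
| 3 | $\mathrm{column}(x)\setminus\mathrm{box}(x)$ | $-$ | 2 |

Consecutive classifiers disagree at $x$. However, if $z\ne x$ differs from $x$ only in coordinate $\pi(j)$, then
$$g_j^z=g_j^x\qquad\text{and}\qquad g^x_{j+1}(z)=g^x_j(z).\tag{1}$$
For $j=0$, the cell $z$ lies in the same row and a different box, so both labels are $+$. For $j=1$, it lies in the same row and box but a different column, so both labels are $-$. The cases $j=2,3$ follow by exchanging rows and columns.

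For $x\in[N]^4$, let the *fiber* $L_j(x)$ be the $N$ cells of $[N]^4$ that agree with $x$ outside coordinate $\pi(j)$. By (1), a sample from this fiber that misses $x$ cannot distinguish $g_j^x$ from $g^x_{j+1}$.

**Theorem 4.2.** *For every test-data-dependent measure on $\mathcal H_{\rm Sud}$, every $m$ and every $\gamma>0$, there are a target and a distribution for which every sample of size $m$ certifies mass at most $\gamma$. This holds even for $b=0$.*

*Proof.* Take $N> 4m/\gamma$. Four numbers cannot increase strictly around a cycle, so each $x\in[N]^4$ has an index $j$ with
$$C(g^x_{j+1},x)\le C(g^x_j,x).\tag{2}$$
Some fixed $j$ satisfies (2) for at least $N^4/4$ cells. One of the $N^3$ fibers for this $j$ therefore contains a set $W$ of at least $N/4$ such cells.

Let $D$ be uniform on $W$. By (1), the classifiers $g_j^x$ for $x\in W$ are all the same, and we take this classifier as the target.

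If $x\in W$ is not in the sample, then $g^x_{j+1}$ is a rival with no mistakes, by (1). By (2), $x$ is not certified. So the certified mass is at most $m/|W|\le\gamma$. ∎

### 4.2 Measures that Use the Training Set

Call a measure *separable* if it has one of the forms
$$C(h,S,x)=\max\{C_1(h,x),C_2(h,S)\}\qquad\text{or}\qquad C(h,S,x)=C_1(h,x)+C_2(h,S),$$
where $C_1$ and $C_2$ are arbitrary real-valued functions.

Certification is unaffected by a strictly increasing rescaling. So this covers the first three types, products of positive measures, and maxima with infinite values. It also covers Global Margin in any metric, which is the maximum of the inverse margin at $x$ and the inverse margin on $S$.

Let $\mathcal H_{\rm Sud}^2$ be the class on two disjoint boards whose restriction to each board lies in $\mathcal H_{\rm Sud}$. It has VC dimension 6. Running the learner of Theorem 4.1 on each board gives attackable rate at most $6(b+1)/(m+1)$, since the counts in that proof add.

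**Theorem 4.3.** *For every separable measure on $\mathcal H^2_{\rm Sud}$ and every $m$, the supremum of the uncertified rate over targets and distributions is at least $1/16$, even for $b=0$.*

*Proof.* Let $U$ be this supremum. Draw $x$ and $x'$ independently and uniformly from $[N]^4$, on the first and second board respectively. For $j\in\mathbb Z_4$, set
$$F_j=(g^x_j,\;g^{x'}_{1-j}),\qquad D_j=\text{uniform on }L_j(x)\cup L_{-j}(x'),$$
and draw an unlabeled sample $T_j\sim D_j^m$. By (1), the classifiers $F_j$ and $F_{j+1}$ disagree at $x$ and $x'$, and nowhere else in the support of $D_j$.

Define eight events:

- $E_j$: the point $x$ is not certified for target $F_j$ and sample $T_j$;
- $E_j'$: the point $x'$ is not certified for target $F_{j+1}$ and sample $T_j$.

Conditioning on $L_j(x)$ and $x'$ fixes $F_j$ and $D_j$. It leaves $x$ independent of $T_j$ and uniform on a set of $D_j$-mass $1/2$. Hence $\Pr[E_j]\le2U$. Conditioning on $x$ and $L_{-j}(x')$ gives $\Pr[E_j']\le2U$ in the same way.

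With probability at least $1-4m/N$, no $T_j$ contains $x$ or $x'$. We claim that one of the eight events then occurs. This gives $16U\ge1-4m/N$, and the theorem follows as $N\to\infty$.

Suppose none occurs. The targets $F_j$ and $F_{j+1}$ produce the same labeled sample $S_j$ from $T_j$. Write
$$u_j=C_1(F_j,x),\quad v_j=C_1(F_j,x'),\quad \alpha_j=C_2(F_j,S_j),\quad\beta_j=C_2(F_{j+1},S_j),$$
and let $\circ$ denote the maximum or the sum. Since $F_j$ and $F_{j+1}$ are rivals of each other at both points,
$$u_j\circ\alpha_j<u_{j+1}\circ\beta_j\qquad\text{and}\qquad v_{j+1}\circ\beta_j<v_j\circ\alpha_j\qquad\text{for all }j.\tag{3}$$

For the sum, adding the two inequalities gives $u_j-v_j<u_{j+1}-v_{j+1}$ around the cycle, a contradiction.

For the maximum, suppose first that $u_j\ge v_j$ for some $j$. Then (3) gives
$$\max\{v_{j+1},\beta_j\}<\max\{v_j,\alpha_j\}\le\max\{u_j,\alpha_j\}<\max\{u_{j+1},\beta_j\}.$$
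The last term exceeds $\beta_j$, so it equals $u_{j+1}$. Thus $u_{j+1}>u_j$ and $u_{j+1}>v_{j+1}$. Repeating this step shows that $u$ increases strictly around the cycle, a contradiction.

Otherwise $u_j<v_j$ for all $j$, and (3) gives
$$\max\{u_j,\alpha_j\}<\max\{u_{j+1},\beta_j\}\le\max\{v_{j+1},\beta_j\}<\max\{v_j,\alpha_j\}.$$
Now the last term equals $v_j$, so $v_j>v_{j+1}$ for all $j$. This is again a contradiction. ∎

### 4.3 The Clock Class

So far the distribution was chosen after the measure, and Theorem 3.1 shows that an unbounded gap at constant VC dimension requires this. We now build a cycle under one fixed distribution.

Define four label vectors, indexed by $\mathbb Z_4$:
$$w_0=(+,+,+),\quad w_1=(-,+,-),\quad w_2=(-,-,+),\quad w_3=(+,-,-).$$
Consecutive vectors differ in coordinate 3 and agree in one of coordinates 1 and 2. The vectors $w_j$ and $w_{j+2}$ differ in both coordinates 1 and 2.

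**Definition (Clock class).** The domain consists of a point $*$, always labeled $+$, and triples $(i,r,t)\in[n]\times[3]\times\mathbb N$. We call $i$ the *block*, $r$ the *part* and $t$ the *tag*. For a state vector $s\in\mathbb Z_4^n$ and a list $Z$ of $n$ tags, the class contains
$$h_{s,Z}(i,r,t)=\begin{cases}w_{s_i}(r)&\text{if }t\notin Z,\\ w_{s_i-1}(r)&\text{if }t\in Z.\end{cases}$$

Each block displays a clock, and on the tags in $Z$ every clock is one step behind. A rival can advance any one clock and use $Z$ to hide the change from $n$ examples. Since the blocks share $Z$, this ability costs only $O(n)$ in VC dimension.

**Theorem 4.4.** *The Clock class has VC dimension less than $7n$. For every $b\ge0$ and $0<\epsilon\le1/25$, there is a distribution $D$ such that:*

*(a) some learner has attackable rate at most $\epsilon$ on every target whenever $m\ge12n(b+1)/\epsilon$;*

*(b) every test-data-dependent measure has uncertified rate greater than $\epsilon$ on some target whenever $m\le M:=n(n+b+1)/(500\epsilon)$.*

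*Proof.* The labels of $7n$ points are determined by $s$ and by which of their tags lie in $Z$. This allows at most $4^n(7e)^n<2^{7n}$ labelings, which proves the dimension bound.

Choose an integer $N\ge\max\{2n/\epsilon,\;20(M+2n+1)^2\}$. Let $D$ spread mass $25\epsilon$ uniformly over $[n]\times[3]\times[N]$ and put the rest on $*$.

*(a)* For a test point $(i,r,t)$, let $V$ be the set of states that block $i$ takes among classifiers with at most $b$ mistakes on $S'$. If there is a unique $j\in V$ with $j-1\notin V$, predict $w_j(r)$. In all other cases, and at $*$, predict $+$.

Let the target be $h_{s,Z}$, so that $s_i\in V$. Suppose that in each of parts 1 and 2 of block $i$, the sample $S$ has more than $b$ points with tags outside $Z$.

A classifier whose block $i$ has state $s_i+2$ or $s_i+3$ uses two consecutive vectors on that block, one of which is $w_{s_i+2}$. It is therefore constant on part 1 or part 2, with the value opposite to $w_{s_i}$ there. So it makes more than $b$ mistakes. Hence $V\subseteq\{s_i,s_i+1\}$, and the learner recovers $s_i$. Its prediction is then correct if $t\notin Z$.

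Points with tags in $Z$ have mass at most $n/N\le\epsilon/2$. Let $p$ be the mass of the remaining points in one part of one block. We use the inequality
$$p\Pr[\mathrm{Bin}(m,p)\le b]=\sum_{j=0}^b\frac{j+1}{m+1}\Pr[\mathrm{Bin}(m+1,p)=j+1]\le\frac{b+1}{m+1}.$$
The attackable rate is thus at most
$$\frac\epsilon2+3np\cdot2\Pr[\mathrm{Bin}(m,p)\le b]\le\frac\epsilon2+\frac{6n(b+1)}{m+1}\le\epsilon.$$

*(b)* Draw the following independently:

- a uniform $s\in\mathbb Z_4^n$ and uniform $Z_0,Z_2,Z_3\in[N]^n$;
- an unlabeled sample $T\sim D^m$;
- a point $x=(i,3,t)$ from $D$ conditioned on part 3.

Let $Z_1$ list the tags of the first $n$ points of $T$ in block $i$, padded with fresh uniform tags if there are fewer. Tags are independent of blocks, so $Z_1$ is uniform and independent of $(x,s,Z_0,Z_2,Z_3)$.

For $j\in\mathbb Z_4$, put $F_j=h_{s+je_i,Z_j}$, where $e_i$ is the $i$th unit vector. The four triples $(F_j,F_{j+1},x)$ have the same distribution, and at least one of them satisfies $C(F_{j+1},x)\le C(F_j,x)$. Therefore
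$$\Pr[C(F_1,x)\le C(F_0,x)]\ge1/4.$$

We exclude two events. First, block $i$ may contain more than $n+b$ points of $T$. The expected number is $25\epsilon m/n\le(n+b+1)/20$, so this has probability at most $1/20$. Second, two of the tags in $x$, $T$, $Z_0$ and the padding may coincide. This has probability at most $(m+2n+1)^2/N\le1/20$.

Outside these events, $F_1$ is a rival for the target $F_0$:

- On sample points outside block $i$, the two have the same state and neither list contains the tag.
- On the first $n$ sample points in block $i$, both use $w_{s_i}$. At most $b$ sample points remain.
- At $x$, they give the opposite labels $w_{s_i}(3)$ and $w_{s_i+1}(3)$.

So $x$ is uncertified with probability at least $1/4-1/10=3/20$. The target $F_0$ is independent of $(T,x)$, and part 3 has mass $25\epsilon/3$. Hence some fixed target has uncertified rate at least $5\epsilon/4$. ∎

Together, Theorems 3.2 and 4.4 determine the worst-case sample complexity of the best test-data-dependent measure under a known distribution. For VC dimension at most $d$, with $d\ge7$ and $\epsilon\le1/25$, it lies between
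$$\Omega\!\left(\frac{d(d+b)}\epsilon\right)\qquad\text{and}\qquad O\!\left(\frac{d(d+b)}\epsilon\log\frac1\epsilon\right).$$

## 5 Discussion and Conclusion

The bound $\tilde O(c(b+1)/\epsilon)$ for alternations does not extend to general classes under any test-data-dependent measure, even when robust prediction achieves that bound. Without knowledge of the distribution, no finite bound holds, already at VC dimension 3. With that knowledge every VC class can be certified, and the correct dependence on dimension and budget is $d(d+b)$.

Several questions remain. The measures of Section 3 are not computationally efficient in general, and a factor $\log(1/\epsilon)$ separates our bounds for a known distribution. We do not know whether the unbounded gap occurs at VC dimension 2. Finally, Theorem 4.4 does not cover separable measures, which might avoid the quadratic cost when the distribution is known.

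## A Proof of Theorem 3.2

### A.1 Overlap of Error Sets

Let $\mathcal F$ be a countable family of measurable sets of VC dimension at most $d$, where $d\ge1$. Let $S\sim D^m$, and write $\lambda(B)=mD(B)/7$. The first lemma is the standard double-sampling bound, localized to a set $B$.

**Lemma A.1.** *For every measurable $B$ and $u>0$,*
$$\Pr\big[\exists\Delta\in\mathcal F:\ |S\cap\Delta|\le b,\ \lambda(\Delta\cap B)\ge u\big]\le2^{b+1}e^d\Big(1+\frac{14\lambda(B)}d\Big)^de^{-u}.$$

*Proof.* If $7u<8$, the right side exceeds 1. Otherwise draw a second sample $\tilde S\sim D^m$. By Chebyshev's inequality, a fixed set of $\lambda$-measure at least $u$ receives at least $7u/2$ points of $\tilde S$ with probability at least $1/2$. So the left side is at most twice the probability that some $\Delta\cap B$ contains at most $b$ points of $S$ and at least $7u/2$ points of $\tilde S$.

Condition on the $2m$ points, and swap the $i$th points of the two samples independently with probability $1/2$. Suppose a set contains $j\ge7u/2$ of the points, of which $X$ land in $S$. A pair with one point in the set contributes a factor $3/4$ to $\mathbb E\,2^{-X}$, and a pair with two contributes $1/2\le(3/4)^2$. Hence
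$$\Pr[X\le b]\le2^b(3/4)^j\le2^be^{-u}.$$

Let $J\sim\mathrm{Bin}(2m,D(B))$ count the points in $B$. By Sauer's lemma, the union bound ranges over at most $\sum_{i\le d}\binom Ji$ traces. The expectation of this number is at most
$$\sum_{i\le d}\frac{(14\lambda(B))^i}{i!}\le e^d\Big(1+\frac{14\lambda(B)}d\Big)^d.\qquad∎$$

Overlap estimates originate with Simon (2015). The next lemma adapts the level-set argument of Aden-Ali et al. (2024) to allow mistakes and conditioning. Rawal and Zhivotovskiy (2026) prove sharp moment bounds for consistent classifiers.

**Lemma A.2.** *Suppose that on an event of probability $\beta>0$, we measurably select $\Delta(S)\in\mathcal F$ with $|S\cap\Delta(S)|\le b$. Let $\Delta,\Delta'$ be independent copies of $\Delta(S)$ conditioned on this event, and put $q=d+b+\ln(1/\beta)$. For $0\le\theta\le1/(8d)$,*
$$\mathbb E\,e^{\theta\lambda(\Delta\cap\Delta')}\le3e^{138\theta q}.$$

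*Proof.* Divide the bound of Lemma A.1 by $\beta$. We have $2^{b+1}(14e)^d/\beta\le e^{5q}$. For $a\ge0$, we also have $(1+a/d)^d\le(q/d)^d(1+a/q)^d\le e^q(1+a/q)^d$. It follows that for every $B$ and $t\ge0$,
$$\Pr\big[\lambda(\Delta\cap B)\ge6q+d\ln(1+\lambda(B)/q)+t\big]\le e^{-t}.\tag{4}$$

Let $p(z)=\Pr[z\in\Delta]$. For $0<s\le1$, let $B_s=\{z:p(z)\ge s\}$ and $a=\lambda(B_s)/q$. Integrating (4) gives
$$sa\le\mathbb E\,\lambda(\Delta\cap B_s)/q\le7+\ln(1+a).$$
The right side is at most $10a^{1/3}$ when $a\ge1$. Hence, in all cases, $\lambda(B_s)\le32qs^{-3/2}$. By independence,
$$\mathbb E\,\lambda\big((\Delta\cap\Delta')\setminus B_s\big)=\int_{p<s}p^2\,d\lambda\le\int_0^s2v\,\lambda(B_v)\,dv\le128q\sqrt s.$$

Take $s=e^{-2t}$. By Markov's inequality, the overlap outside $B_s$ is less than $128q$ except with probability $e^{-t}$. By (4), the overlap inside $B_s$ is less than $6q+d(4+3t)+t\le10q+4dt$ except with probability $e^{-t}$.

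So $Y=\max\{0,\lambda(\Delta\cap\Delta')-138q\}/(4d)$ satisfies $\Pr[Y>t]\le2e^{-t}$. This gives $\mathbb E\,e^{Y/2}\le3$, and the lemma follows since $4d\theta\le1/2$. ∎

### A.2 The Reference Learner

Let $P_h$ be the distribution of a point from $D$ together with its label under $h$, flipped with probability $1/5$. We use a penalized likelihood estimator in the style of Barron and Cover (1991).

We also use Haussler's (1995) packing bound. It states that for any distribution, any $0<r\le1$ and any class of VC dimension at most $j$, a subset with pairwise distances at least $r$ has size at most $e(j+1)(2e/r)^j$.

**Lemma A.3.** *For each $k$ there is a learner $A_k$ such that $\eta_k(h,x):=\Pr_{T\sim P_h^k}[A_k(T,x)\ne h(x)]$ satisfies, for all $d\le k$ and $h\in\mathcal H_d$,*
$$\mathbb E_{x\sim D}\,\eta_k(h,x)\le\frac{5d}k\Big(5+\ln\frac kd\Big).$$

*Proof.* For $j\le k$, let $G_j$ be a maximal $(j/k)$-separated subset of $\mathcal H_j$, and put $\omega_j=2^{-j}/|G_j|$. The packing bound gives $\ln(1/\omega_d)\le d(4.1+\ln(k/d))$.

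Let $p_g(T)$ be the likelihood of the labels of $T$ under $P_g$. The learner chooses a pair $(\hat\jmath,\hat g)$ maximizing $\omega_j\sqrt{p_g(T)}$ over $j\le k$ and $g\in G_j$, and predicts with $\hat g$.

Under $P_h^k$ we have $\mathbb E\sqrt{p_g/p_h}=(1-\rho(g,h)/5)^k$. Hence
$$\mathbb E\sum_{j\le k}\sum_{g\in G_j}\omega_j\sqrt{p_g/p_h}\;e^{k\rho(g,h)/5}\le1.$$
Choose $g_0\in G_d$ within distance $d/k$ of $h$. Keep only the selected term of the sum, and use $\omega_{\hat\jmath}\sqrt{p_{\hat g}}\ge\omega_d\sqrt{p_{g_0}}$. Jensen's inequality then gives
$$\frac k5\,\mathbb E\,\rho(\hat g,h)\le\ln\frac1{\omega_d}+\frac12\,\mathbb E\ln\frac{p_h}{p_{g_0}}.$$
The last expectation equals $k\rho(h,g_0)\cdot\frac35\ln4$, which is at most $d$. ∎

### A.3 The Measure

Choose $\ell\ge1$ of order $\epsilon^{-1}\log(1/\epsilon)$ with $240(6+\ln\ell)/\ell\le\epsilon$. Let $k(d)$ be the least power of two that is at least $\ell d$. Define $C(h,x)$ to be the least $d$ such that
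$$h\in\mathcal H_d\qquad\text{and}\qquad\eta_k(h,x)\le\tfrac1{12}\ \text{ for every power of two }k\ge k(d),\tag{5}$$
or $+\infty$ if there is none. Condition (5) is preserved as $d$ grows, so it is equivalent to $C(h,x)\le d$.

Fix $f\in\mathcal H_d$ and put $k=k(d)$. We prove the theorem for $m\ge2200k(d+b+1)$, which suffices because $k<2\ell d$.

**The target is simple at most points.** By Markov's inequality and Lemma A.3,
$$\Pr_x[C(f,x)>d]\le12\sum_{i\ge0}\frac{5d}{2^ik}\Big(5+i+\ln\frac kd\Big)=\frac{120d}k\Big(6+\ln\frac kd\Big)\le\frac\epsilon2.$$
The same lemma gives $\mathbb E_x\,\eta_k(f,x)\le\epsilon/48$.

**Simple rivals are unlikely.** Fix $x$ with $C(f,x)\le d$, and put $\eta=\eta_k(f,x)\le1/12$. Let $\beta$ be the probability over $S$ that some rival at $x$ has complexity at most $d$. We show that $\beta\le4\eta$, and may assume $\beta>0$.

Whenever such a rival exists, select the first one in a fixed enumeration of $\mathcal H_d$. Let $h,h'$ be independent copies of the selected rival, conditioned on its existence. Let $\Delta,\Delta'$ be the sets on which they disagree with $f$. The family of all such sets has VC dimension at most $d$.

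Define the averaged likelihood ratio $R(T)=\mathbb E_h[p_h(T)/p_f(T)]$. Consider a single point with its label drawn under $P_f$. The product of the likelihood ratios of $h$ and $h'$ has mean $13/4$ if the point lies in $\Delta\cap\Delta'$, and mean 1 otherwise. Lemma A.2 with $\theta=63k/(4m)\le1/(8d)$ therefore gives
$$\mathbb E_{P_f^k}R^2=\mathbb E\Big(1+\tfrac94D(\Delta\cap\Delta')\Big)^k\le3e^{2200kq/m}\le3e^{q/(d+b+1)},$$
where $q=d+b+\ln(1/\beta)$.

Let $W$ be the event that $A_k(T,x)\ne f(x)$, so that $P_f^k(W)=\eta$. Every selected rival satisfies (5) and disagrees with $f$ at $x$, so $P_h^k(W)\ge11/12$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{11}{12}\Big)^2\le\big(\mathbb E_{P_f^k}[\mathbf 1_WR]\big)^2\le3\eta\,e^{q/(d+b+1)}.$$
In particular $\eta>0$. Put $\Lambda=\ln(1/(4\eta))$, which is at least $\ln 3>1$. The last inequality gives $q\ge(d+b+1)\Lambda$. Hence $\ln(1/\beta)=q-(d+b)\ge\Lambda$, that is, $\beta\le4\eta$.

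Averaging over $x$, the probability that the test point is not certified at level $d$ is at most $\epsilon/2+4\epsilon/48<\epsilon$. ∎
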